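# A SHARP DESCENT THRESHOLD FOR ERROR AMPLIFICATION IN CONJUGATE GRADIENT METHODS ON CONVEX QUADRATICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sufficient descent constants prevent conjugate gradient iterates from moving far away from the minimizer of a strictly convex quadratic. The threshold is one half. At or above it, for any conjugate gradient parameters and any steps that do not increase the objective, the error never exceeds its initial value in a whole family of norms, including the Euclidean norm. Below it, suitable parameters and strong Wolfe steps amplify the error by $\kappa^p$ for any $p<1/2$, where $\kappa$ is the condition number. This holds for all Wolfe constants with $c_1<1/2$, and no exponent above $1/2$ is possible. The same amplification can occur in four variables for the modified secant method of Abdollahi and Fatemi, with the parameters of their experiments and a Hessian of large fixed norm.

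**Mathematics Subject Classification.** 90C20, 65F10, 65F22, 65K05.

**Keywords.** Conjugate gradient method, sufficient descent, line search, lower bound, Tikhonov regularization.

## 1. INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R$ be smooth, and suppose that we wish to solve
$$\min_{x\in\mathbb R^n}f(x).$$
With $g_k=\nabla f(x_k)$, a conjugate gradient method has the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0.\tag{1.1}$$
A usual requirement on $\alpha_k>0$ is the pair of strong Wolfe conditions
$$f(x_{k+1})\le f(x_k)+c_1\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-c_2g_k^Td_k,\tag{1.2}$$
with $0<c_1<c_2<1$. Many formulas for $\beta_k$ are designed to give
$$g_k^Td_k\le-c\|g_k\|^2,\tag{1.3}$$
and we call $c>0$ a *descent constant*. Convergence proofs normally need only its positivity.

Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Dai and Liao [5] proposed
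$$\beta_k=\frac{g_{k+1}^Ty_k-\tau_kg_{k+1}^Ts_k}{d_k^Ty_k}\tag{1.4}$$
with constant $\tau_k$. We write $\beta_k^\nu$ for the choice $\tau_k=\nu\|y_k\|^2/s_k^Ty_k$. For $\nu>1/4$ it has descent constant $1-1/(4\nu)$ [11]. Hager and Zhang [9] take $\nu=2$, and Dai and Kou [4] take $\nu=1$.

Building on Fatemi [8], Abdollahi and Fatemi [1] combined a penalty model with a modified secant condition. Their method, MSCG, has descent constant $1-\gamma_1-\gamma_2$, where $\gamma_1,\gamma_2>0$ are free subject to $\gamma_1+\gamma_2<1$. Their Theorem 4.3 gives convergence on strongly convex functions, through estimates that depend on the modulus of convexity. Their experiments use $\gamma_1=0.01$ and $\gamma_2=0.98$.

One application in [1] is image deblurring by Tikhonov regularization,
$$f(x)=\tfrac12\|Ax-y\|^2+\tfrac\lambda2\|x\|^2.\tag{1.5}$$
Here the modulus of convexity can be as small as $\lambda$, and the iterates are judged by PSNR, which measures Euclidean error. It is therefore natural to ask whether the theory of [1] can be strengthened to an error bound independent of $\lambda$. Decrease of $f$ gives only
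$$\|x_k-x^*\|\le\sqrt\kappa\,\|x_0-x^*\|,\tag{1.6}$$
where $x^*$ is the minimizer and $\kappa$ is the condition number of the Hessian.

The closest earlier result is the theorem of Hestenes and Stiefel [13] that the Euclidean error decreases in the linear conjugate gradient method. The regularization theory of Nemirovskii [16] and Hanke [12], and the potential function analysis of Karimi and Vavasis [14], also treat this method with exact steps. Das Gupta *et al.* [7] bound the worst-case rates of nonlinear methods with exact line search. We know of no earlier work that identifies the descent constants for which $\sqrt\kappa$ can be removed from (1.6).

Our results concern strictly convex quadratics in exact arithmetic.

- If $c\ge1/2$ and $f$ never increases, then $\sqrt\kappa$ can be replaced by $1$, whatever the $\beta_k$. More strongly, the part of the objective gap below any spectral cutoff never exceeds its initial value (Theorem 4.1).
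- For every $c<1/2$ and all Wolfe constants with $c_1<1/2$, the exponent in (1.6) cannot be lowered for the class (1.1)–(1.3) (Theorem 6.3).
- MSCG satisfies bounds independent of $\lambda$ when $\gamma_1+\gamma_2\le1/2$ and its cap $T$ is at least $1$ (Theorem 4.3). It can amplify the error by a power of $\kappa$ when $\gamma_2>1/2$ and $c_2$ is close to $1$ (Theorem 5.2). If $\gamma_2>(1+\sqrt2)/4$ and $c_1<1/2$, every exponent below $1/2$ occurs, however small $c_2$ is (Theorem 6.3).

The examples for MSCG use a Hessian whose norm is large but independent of $\kappa$. They use steps permitted by (1.2), which a particular line search code need not return.

Section 2 collects the formulas we need. Section 3 introduces a Lyapunov function, and Section 4 derives the error bounds. Sections 5 and 6 construct the examples.

## 2. A BRIEF REVIEW

From now on $f$ is quadratic with Hessian $H\succ0$ and $L=\|H\|$. We set
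$$e_k=x_k-x^*,\qquad F(e)=e^THe,\qquad F_k=F(e_k)=2\big(f(x_k)-f(x^*)\big).$$
A run stops if $g_k=0$. The relative line search error is $\sigma_k=-g_{k+1}^Td_k/g_k^Td_k$. Direct calculation gives
$$F_k-F_{k+1}=(1-\sigma_k^2)Q_k,\qquad Q_k=\frac{(g_k^Td_k)^2}{d_k^THd_k}.\tag{2.1}$$
For a descent direction, (1.2) is equivalent to
$$\sigma_k\in J:=[-c_2,\ \min\{c_2,1-2c_1\}].$$

On a quadratic the modified secant correction vanishes. Formulas (3.10)–(3.12) of [1] then reduce to (1.4), that is,
$$\beta_k=\frac{g_{k+1}^THd_k-\tau_kg_{k+1}^Td_k}{d_k^THd_k},\qquad 
\tau_k=\frac{t_k}{1+t_k^2}+\nu\frac{\|Hd_k-\ell_kd_k\|^2}{d_k^THd_k}.\tag{2.2}$$
Here $\nu=1/(4\gamma_2)$, $T>0$ is a parameter, and
$$h_k=\frac{d_k^THd_k}{\|d_k\|^2},\qquad t_k=\min\{T,\max\{\alpha_k,1-\gamma_1h_k\}\},\qquad \ell_k=\min\Big\{h_k,\frac1{1+t_k^2}\Big\}.$$
By MSCG we mean this method, Algorithm 4.1 of [1]. Since $-2\le-2\ell_k+\ell_k^2/h_k\le0$, we have
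$$-2\nu\le\tau_k-\nu\frac{\|Hd_k\|^2}{d_k^THd_k}\le\frac12.\tag{2.3}$$

We recall why the descent constant is $1-\gamma_1-\gamma_2$ when $T\ge1$. Write $g=g_{k+1}$, $d=d_k$ and $D=d^THd$. Then
$$\frac{g^T(Hd-\ell_kd)\;g^Td}{D}\le\gamma_2\|g\|^2+\nu\frac{\|Hd-\ell_kd\|^2(g^Td)^2}{D^2}.$$
Consequently
$$g^Td_{k+1}\le-(1-\gamma_2)\|g\|^2+\frac{1-t_k}{1+t_k^2}\frac{(g^Td)^2}{D}\le-(1-\gamma_1-\gamma_2)\|g\|^2,$$
where the last step uses $1-t_k\le\gamma_1h_k$.

## 3. A NEW LYAPUNOV FUNCTION

Choose orthonormal coordinates with $H=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. In this section subscripts denote coordinates. Let $\varphi:(0,\infty)\to[0,\infty)$ be nonincreasing, and put $\varphi_i=\varphi(\lambda_i)$. Define
$$w_{ij}=\frac{\varphi_j-\varphi_i}{\lambda_i-\lambda_j}\ge0,$$
with $w_{ij}=0$ when $\lambda_i=\lambda_j$. For $d\ne0$ let
$$E(g,d)=\sum_{i<j}w_{ij}(g_id_j-g_jd_i)^2,\qquad V(e,d)=e^TH\varphi(H)e+\frac{E(He,d)}{\|d\|^2}.$$
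The form of $V$ is adapted from the classical quadratic integrals of the geodesic flow on an ellipsoid, associated with Uhlenbeck and Moser; see [15]. We need no result from that theory.

**Lemma 3.1.** *For every real $\alpha$,*
$$V(e+\alpha d,d)-V(e,d)=\big(F(e+\alpha d)-F(e)\big)\frac{d^T\varphi(H)d}{\|d\|^2}.\tag{3.1}$$

*Proof.* We may assume $\|d\|=1$. Let $g=He$ and $a_i=2\alpha g_id_i+\alpha^2\lambda_id_i^2$. The step changes $F$ by $\sum_ia_i$, and it changes $e^TH\varphi(H)e$ by $\sum_i\varphi_ia_i$.

It adds $\alpha(\lambda_i-\lambda_j)d_id_j$ to $g_id_j-g_jd_i$. Hence the change in $E$ is
$$\sum_{i<j}(\varphi_j-\varphi_i)(a_id_j^2-a_jd_i^2)=\sum_{i,j}(\varphi_j-\varphi_i)a_id_j^2=\Big(\sum_ia_i\Big)d^T\varphi(H)d-\sum_i\varphi_ia_i.$$
Adding the two contributions to $V$ gives (3.1). $\square$

## 4. ERROR BOUNDS FOR DESCENT CONSTANTS AT LEAST ONE HALF

**Theorem 4.1.** *Suppose that (1.1), with arbitrary real $\beta_k$, satisfies $F_{k+1}\le F_k$ and (1.3) with $c=1/2$. Then, for every nonnegative nonincreasing $\varphi$ and every $k$,*
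$$e_k^TH\varphi(H)e_k\le e_0^TH\varphi(H)e_0.\tag{4.1}$$
*In particular, if $\Pi_a$ is the spectral projector of $H$ for $(0,a]$, then*
$$F(\Pi_ae_k)\le F(\Pi_ae_0)\quad(a>0),\qquad \|H^{-r}e_k\|\le\|H^{-r}e_0\|\quad(r\ge-\tfrac12).$$

*Proof.* Lemma 3.1 gives $V(e_{k+1},d_k)\le V(e_k,d_k)$. Adding a multiple of $g$ to $d$ does not change $E(g,d)$, so
$$E(g_{k+1},d_{k+1})=\beta_k^2E(g_{k+1},d_k).$$
Squaring $d_{k+1}+g_{k+1}=\beta_kd_k$, as in [3, 6], gives
$$\|d_{k+1}\|^2-\beta_k^2\|d_k\|^2=-2g_{k+1}^Td_{k+1}-\|g_{k+1}\|^2\ge0.$$
Thus $V(e_{k+1},d_{k+1})\le V(e_{k+1},d_k)$. Since $E\ge0$ and $E(g_0,d_0)=0$, we obtain (4.1).

For the last assertions, take $\varphi$ to be the indicator of $(0,a]$, and then $\varphi(t)=t^{-2r-1}$. $\square$

**Remark 4.2.** The theorem compares $e_k$ with $e_0$ and does not assert a decrease at each step. With exact line searches it applies to every choice of $\beta_k$, since then $c=1$. Under (1.2) it applies to the following methods.

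| Method | Descent constant | Restriction |
|---|---|---|
| Hager–Zhang [9] | $7/8$ | none |
| Dai–Kou [4] | $3/4$ | none |
| Dai–Yuan [6] | $1/(1+c_2)$ | none |
| Fletcher–Reeves (see [2]) | $(1-2c_2)/(1-c_2)$ | $c_2\le1/3$ |
| $\beta_k^\nu$ | $1-1/(4\nu)$ | $\nu\ge1/2$ |
| MSCG with $T\ge1$ | $1-\gamma_1-\gamma_2$ | $\gamma_1+\gamma_2\le1/2$ |

We can now give MSCG a rate that does not involve the smallest eigenvalue.

**Theorem 4.3.** *Let $\gamma_1+\gamma_2\le1/2$ and $T\ge1$. Every run of MSCG satisfying (1.2) has $\|e_k\|\le\|e_0\|$. Moreover, for $k\ge1$ and $r>0$,*
$$f(x_k)-f(x^*)\le\frac{3(2+L/\gamma_2)\|e_0\|^2}{(1-c_2^2)\,k},\qquad 
\|e_k\|\le\|H^{-r}e_0\|^{\frac1{2r+1}}F_k^{\frac r{2r+1}}.$$

*Proof.* The first claim is Theorem 4.1. The last follows from that theorem and Hölder's inequality
$$\|e\|\le\|H^{-r}e\|^{1/(2r+1)}F(e)^{r/(2r+1)}.$$

Put $\bar\tau=1/2+\nu L$. Then $0<\tau_k\le\bar\tau$ and $L\le2\bar\tau$. By (2.2), $d_{k+1}$ is the projection of $-g_{k+1}$ onto the $H$-orthogonal complement of $d_k$, minus $\tau_k(g_{k+1}^Td_k/d_k^THd_k)d_k$. Therefore
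$$d_{k+1}^THd_{k+1}\le2\bar\tau\|g_{k+1}\|^2+\bar\tau^2Q_k.$$
If $Q_k\le\|g_{k+1}\|^2/(10\bar\tau)$, this and (1.3) give $Q_{k+1}\ge\|g_{k+1}\|^2/(8.4\bar\tau)$. In either case, (2.1) yields
$$F_k-F_{k+2}\ge\frac{(1-c_2^2)\|g_{k+1}\|^2}{10\bar\tau}\ge\frac{F_{k+2}^2}{Z},\qquad Z=\frac{10\bar\tau\|e_0\|^2}{1-c_2^2}.$$
Here we used $F_{k+2}\le F_{k+1}\le\|g_{k+1}\|\|e_0\|$.

Since $F_0\le Z/5$, it follows that
$$\frac1{F_{k+2}}-\frac1{F_k}\ge\frac1{Z+F_{k+2}}\ge\frac5{6Z}.$$
Summing, and using $1/F_0\ge5/Z$, gives $F_k\le12Z/(5k)$. This is the stated rate. $\square$

## 5. ERROR AMPLIFICATION IN TWO VARIABLES

We say that a method *amplifies with exponent $p$ in $\mathbb R^n$* if there is an $L$ with the following property. For every sufficiently large $\kappa$, there are a Hessian of order $n$, with norm $L$ and condition number $\kappa$, and a run satisfying (1.2), such that
$$\|e_k\|\ge\kappa^p\|e_0\|\quad\text{for some }k.$$

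All our examples start from a run on a fixed matrix $H_0$ in which the gradient decays slowly while the product of the $\beta_k$ grows. We then add one coordinate with a tiny eigenvalue. For nonzero $\beta_k$, set
$$P_k=\beta_0\cdots\beta_{k-1},\qquad W_k=P_k\sum_{j=0}^k\frac1{P_j}.$$
Thus $P_0=W_0=1$ and $W_{k+1}=1+\beta_kW_k$.

Let $0<s<1/2$. An infinite run is *$s$-expanding*, with constants $C,\vartheta>1$, if the following hold for all $k$.

- **(E1)** $1/C\le\alpha_k\le C$, $\ 0<|\beta_k|\le C$, $\ \|d_k\|\le C\|g_k\|$, $\ -g_k^Td_k\ge\|g_k\|^2/C$, and $[\sigma_k-1/C,\sigma_k+1/C]\subset J$.
- **(E2)** $|P_k|\ge\vartheta^{k-j}|P_j|/C$ for $j\le k$, and $\|g_k\|\ge|P_k|^{-s}/C$.
- **(E3)** $|W_k|\ge|P_k|/C$ if $k\ge C$.

We call $H_0$ *$s$-unstable for $\beta^\nu$* if such runs persist under small errors in $\beta_k$. Precisely, there must be $g_0$, $\varepsilon>0$, $C$, $\vartheta$, and a rule choosing $\alpha_k$ from the earlier data, such that every run with $|\beta_k-\beta_k^\nu|\le\varepsilon$ for all $k$ is $s$-expanding with these constants.

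**Lemma 5.1.** *Let $H_0$ have order $n_0$, and let $0<p<(1/2-s)/(1+s)$.*

*(a) If $H_0$ is $s$-unstable for $\beta^\nu$ with $\nu=1/(4\gamma_2)$, then both MSCG and $\beta^\nu$ amplify with exponent $p$ in $\mathbb R^{n_0+1}$.*

*(b) If $H_0$ has an $s$-expanding run with descent constant greater than $c$, then the class (1.1)–(1.3), with freely chosen $\beta_k$, amplifies with exponent $p$ in $\mathbb R^{n_0+1}$.*

*Proof.* Take $H=\operatorname{diag}(H_0,\mu)$ with $\mu$ small. In this proof $g_k,d_k$ denote the first $n_0$ coordinates. We use the given step lengths, and in (b) also the given $\beta_k$.

Write the last coordinates of the error and the direction as $\xi_k$ and $-\mu w_k$, with $\xi_0=w_0=1$. Then
$$\xi_{k+1}=\xi_k-\mu\alpha_kw_k,\qquad w_k=P_k\sum_{j=0}^k\frac{\xi_j}{P_j}.\tag{5.1}$$
Put $X_k=1+\mu|P_k|$. For a small constant $\varepsilon_0\in(0,1]$, let $n$ be the first index with
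$$\sqrt\mu\,X_n>\varepsilon_0\|g_n\|.\tag{5.2}$$
We show by induction that every step before $n$ satisfies (1.2), and in (a) also $|\beta_k-\beta_k^\nu|\le\varepsilon$, where $\beta^\nu_k$ is computed on $H_0$. Implied constants are independent of $\mu$ and $\varepsilon_0$ until $\varepsilon_0$ is fixed.

Suppose this is known before step $k\le n$. Then (E1)–(E3) are available for the data computed so far. The gradients are bounded because the quadratic on $H_0$ decreases. So (E2) and the definition of $n$ give $k=O(\ln(1/\mu))$.

Let $\bar w_k=\max_{j\le k}|w_j/P_j|$. From (5.1) and (E2),
$$|\xi_k-1|=O(\mu|P_k|\bar w_{k-1}),\qquad \Big|\frac{w_k-W_k}{P_k}\Big|=O(\mu k\bar w_{k-1}).$$
The ratios $W_k/P_k$ are bounded. Hence, for small $\mu$, we get $\bar w_k=O(1)$ and
$$\frac{w_k}{P_k}=\frac{W_k}{P_k}+O\big(\mu\ln(1/\mu)\big),\qquad |\xi_k|+|\xi_{k+1}|+\mu|w_k|=O(X_k).\tag{5.3}$$

For $k<n$, the last coordinate therefore contributes $O(\mu X_k^2)=O(\varepsilon_0^2\|g_k\|^2)$ to each inner product in $\sigma_k$, $\beta_k^\nu$ and (1.3). By (E1), it changes $\sigma_k$, $\beta_k^\nu$ and the descent constant by $O(\varepsilon_0^2)$. Fixing $\varepsilon_0$ small closes the induction for $\beta^\nu$ and for (b).

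For MSCG, replace $H$ by $MH$ and $\alpha_k$ by $\alpha_k/M$, keeping the initial gradient. This preserves the gradient recursion, $\sigma_k$, $\beta_k^\nu$ and all ratios of errors. By (2.3) and (E1), the MSCG parameter now differs from $\beta_k^\nu$ by $O(1/M)$. A large $M$, independent of $\mu$, closes the induction here too.

Finally, (5.2), (E2) and $|P_n|\le X_n/\mu$ give
$$X_n^{1+s}\ge\varepsilon_0C^{-1}\mu^{s-1/2}.$$
Thus $X_n\to\infty$ and $n\to\infty$ as $\mu\to0$. By (E1), (E3) and (5.3),
$$|\xi_n-\xi_{n-1}|=\mu\alpha_{n-1}|w_{n-1}|\ge\text{const}\cdot X_n\ge\text{const}\cdot\mu^{-(1/2-s)/(1+s)}.$$
One of $|\xi_{n-1}|,|\xi_n|$ is at least half this large. Since $\|e_0\|$ does not depend on $\mu$ and $\kappa=\|H_0\|/\mu$, the lemma follows. $\square$

**Theorem 5.2.** *Let $1/2<\gamma_2<1$, with the other parameters of MSCG arbitrary. MSCG and $\beta^{1/(4\gamma_2)}$ amplify in $\mathbb R^2$ with every exponent*
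$$0<p<\frac12-\frac32\,\frac{\ln(1/c_2)}{\ln(4\gamma_2-1)}.$$

*Proof.* Take $H_0=(1)$ and $g_0=1$. Choose $q<c_2$ so close to $c_2$ that $-q$ is interior to $J$ and the assumed inequality holds with $q$ in place of $c_2$. Then $b:=q(4\gamma_2-1)=q(1-\nu)/\nu$ exceeds $q^{-2}$.

Choose $\alpha_k$ so that $g_{k+1}=qg_k$. Thus $\sigma_k=-q$. Writing $d_k=-a_kg_k$, we find
$$\alpha_k=\frac{1-q}{a_k},\qquad \beta_k^\nu=-\frac{(1-\nu)q}{a_k},\qquad a_{k+1}=\nu+(\beta_k-\beta_k^\nu)\frac{a_k}q.$$
Let $|\beta_k-\beta_k^\nu|\le\varepsilon$ with $\varepsilon$ small. Then $\beta_0=-(1-\nu)q+O(\varepsilon)$, and for $k\ge1$,
$$a_k=\nu+O(\varepsilon),\qquad\beta_k=-b+O(\varepsilon).$$
Hence (E1) and (E2) hold for any fixed $s>\ln(1/q)/\ln b$ once $\varepsilon$ is small. Also
$$\sum_{j\ge0}\frac1{P_j}=1-\frac1{\nu+(1-\nu)q}+O(\varepsilon),$$
which is negative and bounded away from zero. The tails decay geometrically, so (E3) holds.

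At $s=\ln(1/q)/\ln b$ we have
$$\frac{1/2-s}{1+s}=\frac12-\frac32\,\frac{\ln(1/q)}{\ln(4\gamma_2-1)}>p.$$
Apply Lemma 5.1(a) with a slightly larger $s$. $\square$

**Remark 5.3.** For $\gamma_2=0.98$ and the value $c_2=0.9$ of [10], the exponent $0.35$ is attained. The theorem also shows that, for $\nu>1/4$, the method $\beta^\nu$ has $\|e_k\|\le\|e_0\|$ for all quadratics and all strong Wolfe runs, whatever $c_1$ and $c_2$, if and only if $\nu\ge1/2$.

## 6. ERROR AMPLIFICATION FOR ARBITRARY CURVATURE CONSTANTS

Theorem 5.2 needs a loose line search. We now remove that need. Throughout this section $c_1<1/2$, so that $0$ is interior to $J$.

We first work in the plane with Hessian $B=\operatorname{diag}(1,\eta)$. The *slope* of a direction $v$ is $v_2/v_1$, and the *gain* of a step is $|\beta_k|\|d_k\|/\|d_{k+1}\|$.

A *free move* is an exact line search followed by a freely chosen $\beta_k$. If the new gradient is nonzero, a free move can select any line other than the current one for the next direction. Its gain is the absolute cosine of the angle between the two lines, and the new direction has descent constant $1$.

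**Lemma 6.1.** *Let $0<s<1/2$, and fix either (A) a number $0<c<1/2$, or (B) a number $1/4<\nu<\sqrt2-1$. For some $\eta\in(0,1)$ there is a run on $B$, with all $\beta_k\neq0$, consisting of finitely many free moves followed by repetitions of one cycle. It has these properties.*

1. *The cycle consists of a free move, a special step, and $N\ge3$ free moves. Its free moves select prescribed finite slopes. The initial segment ends by selecting the same last $N$ slopes.*
2. *The special step has $\sigma_k$ interior to $J$. In case (A) it produces a direction with descent constant greater than $c$. In case (B) it uses $\beta_k^\nu$.*
3. *One cycle multiplies $(g,d)$ by a number $r$ and sends $W$ to $bW+a$, where $|b|>1$ and $|r|>|b|^{-s}$.*
4. *At the start of the first cycle, $|W|>|a|/(|b|-1)$.*

*Proof.* We first construct the cycle for the gradient recursion with $\eta=0$. The second gradient coordinate is then constant, and we take it to be $1$. An exact search along slope $m$ ends at the gradient $(-m,1)$.

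The cycle starts with a direction of large slope $R$. Its first move selects a slope $m>0$. As $R\to\infty$, the squared gain of this move tends to $m^2/(1+m^2)$.

The special step runs along $v=v_1(1,m)$ from the gradient $(-R,1)$ to a gradient $(j-m,1)$, where $j$ is independent of $R$. Its line search error is $j/(R-m)$, which tends to zero.

*Case (A).* Choose $c<c'<1/2$ and $j=m$, and take $\beta$ with $\beta v=(1-c')(1/m,1)$. The new direction is $((1-c')/m,-c')$. It has descent constant $c'$ and a negative slope $m'$. The gain tends to $(1-c')/c'>1$ as $m\to\infty$. So, for large $m$ and then large $R$, the product of the two gains exceeds $1$.

*Case (B).* Put $K=(1-\nu)/\nu>\sqrt2$ and choose
$$\nu j=\frac{K(1+m^2)}{m(K^2-1)}.$$
We have $\beta^\nu=((1-\nu)j-m)/v_1$. The new direction is
$$\big(-\nu j,\ -1+((1-\nu)j-m)m\big),$$
which has slope $m'=-m/K$. Substitution shows that the squared gain is $(K^2+m^2)/(1+m^2)$. As $R\to\infty$, the product of the two squared gains tends to
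$$\frac{m^2(K^2+m^2)}{(1+m^2)^2}.$$
This exceeds $1$ when $(K^2-2)m^2>1$. Fix such an $m$ and a large $R$.

In both cases, use $N$ free moves to turn the direction from angle $\arctan m'$ to angle $\arctan R$ in equal increments. Their total gain is at least $\cos^N(\pi/N)$. For large $N$, the product of all gains in the cycle exceeds $1$.

The last two slopes determine the final pair $(g,d)$ up to a scalar, and we start the cycle from this pair. The cycle closes with $r=1$. The product $b$ of its parameters has modulus $|r|$ times the product of the gains, so $|b|>1$.

For small $\eta>0$, keep the prescribed slopes and the special step length, and in case (A) also its parameter. The cycle still closes, because the last two slopes still determine the pair up to a scalar. By continuity, properties 2 and 3 hold when $\eta$ is small. Fix such an $\eta$.

It remains to enter the cycle with $|W|$ large. Let
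$$u(\phi)=(\cos\phi,\sin\phi),\qquad h(\phi)=u(\phi)^TBu(\phi),\qquad\phi_k=\pi/4+k\theta,\qquad\theta=\Theta/n,$$
where $\Theta$ is large and $\tan(\pi/4+\Theta)=m'$. Start with $d_0=-g_0=u(\phi_0)$, and let $n$ free moves select the lines of $u(\phi_1),\dots,u(\phi_n)$. The exact search along $u(\phi_k)$ ends at the gradient $-r_ku'(\phi_k)$, where
$$r_0=\frac{1-\eta}{1+\eta},\qquad r_k=r_{k-1}\Big(\cos\theta-\frac{h'(\phi_k)}{2h(\phi_k)}\sin\theta\Big).$$
Take logarithms and compare with a Riemann sum. For fixed $\Theta$, we get $r_k^2h(\phi_k)\to r_0^2h(\phi_0)$ as $n\to\infty$, uniformly in $k\le n$. For large $n$, the $r_k$ thus lie between positive constants independent of $\Theta$.

Moreover, $d_{k+1}=r_ku(\phi_{k+1})/\sin\theta$ and $\beta_k\|d_k\|=r_k\cot\theta>0$. Hence
$$\frac{W_{k+1}}{\|d_{k+1}\|}=\cos\theta\,\frac{W_k}{\|d_k\|}+\frac{\sin\theta}{r_k}.$$
For large $n$ this gives
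$$\frac{W_n}{\|d_n\|}\ge\frac{n\sin\theta\cos^n\theta}{\max_kr_k}\ge\text{const}\cdot\Theta.$$
Now select the last $N$ slopes of the cycle. These moves have fixed positive gains, and the directions they produce have norms bounded above and below independently of $\Theta$. So $|W|\to\infty$ as $\Theta\to\infty$, which gives property 4. $\square$

Free moves are not available to the formula $\beta^\nu$. The next lemma shows that one additional large eigenvalue lets the formula imitate them, using only tiny line search errors. On the Hessian $\mathbf H=\operatorname{diag}(1/\delta,B)$, write the gradient and direction as
$$\mathbf g_0=(\sqrt\delta\,\zeta,\,g),\qquad\mathbf d_0=(\sqrt\delta\,\omega,\,v).$$
We call $(\zeta,\omega,g,v)$ the *state*.

**Lemma 6.2.** *Let $\nu>1/4$. Consider a state with $G:=-g^Tv>0$, $\omega\ne0$ and $\nu\omega^2\ne h:=v^TBv$. Prescribe $b\ne0$ and $\omega'\in\mathbb R$. For small $\delta>0$ there are two steps of the method $\beta^\nu$ such that*
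$$\sigma_0,\sigma_1=O(\delta),\qquad\beta_0\beta_1=b,\qquad\beta_1=O(\delta),$$
*and the new state $(\zeta',\omega',g',v')$ has the prescribed $\omega'$. Locally, the step lengths and the new state depend smoothly on $\delta$ and the data, including at $\delta=0$. At $\delta=0$,*
$$g'=g+\frac GhBv,\qquad v'=-g'+bv,\qquad\zeta'=-\omega'-\frac{bh}\omega.\tag{6.1}$$

*Proof.* We introduce two control variables $a_1,a_2$. Arrows denote values at $\delta=0$, and "const" denotes terms independent of the controls.

Put $D=\omega^2+h$. The step length $\alpha=(G-\delta\zeta\omega+\delta a_1)/D$ gives $\mathbf g_1^T\mathbf d_0=\delta a_1$ and
$$\mathbf g_1=(z/\sqrt\delta,\,g_1),\qquad z=\delta\zeta+\alpha\omega\to G\omega/D\ne0,\qquad g_1=g+\alpha Bv.$$
The formula for $\beta^\nu$ reads
$$\delta\beta_0=\frac{z\omega+\delta g_1^TBv}{D}-\frac{\nu(\omega^2+\delta\|Bv\|^2)\,\delta a_1}{D^2}\to\frac{z\omega}D.$$
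Thus $\bar{\mathbf d}:=\delta\mathbf d_1=(\sqrt\delta\,\omega_1,v_1)$, where
$$\omega_1=-z+\delta\beta_0\omega\to-\frac{zh}D,\qquad v_1=-\delta g_1+\delta\beta_0v\to\frac{z\omega}Dv.$$
It follows that $D_1:=\bar{\mathbf d}^T\mathbf H\bar{\mathbf d}\to z^2h/D$ and $\mathbf g_1^T\bar{\mathbf d}\to-z^2$.

Take the second step length to be $\delta\bar\alpha$, with $\bar\alpha$ chosen so that $\mathbf g_2^T\bar{\mathbf d}=\delta a_2$. Then $\bar\alpha\to D/h$. Writing $\mathbf g_2=(\sqrt\delta\,\zeta',g')$, we get
$$g'=g_1+\bar\alpha Bv_1\to g+(G/h)Bv.$$

To find $\zeta'$, use $\mathbf d_1^T\mathbf H\mathbf d_0=-\nu\|\mathbf H\mathbf d_0\|^2\delta a_1/D$, which gives
$$\mathbf g_2^T\mathbf d_0=\delta a_1\Big(1-\nu\bar\alpha\,\frac{\omega^2+\delta\|Bv\|^2}D\Big).$$
Take the inner product of $\bar{\mathbf d}=-\delta\mathbf g_1+\delta\beta_0\mathbf d_0$ with $\mathbf g_2$ and divide by $\delta$. The result is
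$$z\zeta'=-a_2-g_1^Tg'+\delta\beta_0\Big(1-\nu\bar\alpha\,\frac{\omega^2+\delta\|Bv\|^2}D\Big)a_1.$$
Finally $\beta_1=\delta\bar\beta$, where
$$\bar\beta=\frac{\zeta'\omega_1+v_1^TBg'}{D_1}-\frac{\nu(\omega_1^2+\delta\|Bv_1\|^2)a_2}{D_1^2}.$$
The outputs are
$$b=(\delta\beta_0)\bar\beta,\qquad\omega'=-\zeta'+\bar\beta\omega_1,\qquad v'=-g'+\bar\beta v_1.$$

All these expressions are smooth at $\delta=0$. There they give (6.1), together with
$$z\zeta'=-a_2+\frac{z\omega}D\Big(1-\frac{\nu\omega^2}h\Big)a_1+\text{const},\qquad\bar\beta=-\frac{\zeta'}z-\frac{\nu a_2}{z^2}+\text{const}.$$
Since $\nu\omega^2\ne h$, the map $(a_1,a_2)\mapsto(\zeta',\bar\beta)\mapsto(b,\omega')$ is affine and invertible at $\delta=0$. The implicit function theorem supplies smooth controls for small $\delta$. They are locally bounded, so both line search errors and $\beta_1$ are $O(\delta)$. $\square$

**Theorem 6.3.** *Let $0<c_1<c_2<1$, $c_1<1/2$ and $0<p<1/2$.*

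*(a) For every $0<c<1/2$, the class of iterations satisfying (1.1)–(1.3) amplifies with exponent $p$ in $\mathbb R^3$.*

*(b) If $(1+\sqrt2)/4<\gamma_2<1$, then MSCG, with its other parameters arbitrary, amplifies with exponent $p$ in $\mathbb R^4$. So does $\beta^{1/(4\gamma_2)}$.*

*Proof.* Choose $s\in(0,1/2)$ with $p<(1/2-s)/(1+s)$. We begin with an observation about runs made of an initial segment followed by cycles of fixed length. Suppose that (E1) holds, and that the $i$th cycle sends $W$ to $b_iW+a_i$ and multiplies the scale of the state by $r_i$. Suppose also that
$$|b_i|\ge\bar b>1,\qquad|r_i|\ge\bar b^{-s},\qquad|a_i|\le\bar a,\qquad|W^{(0)}|>\frac{\bar a}{\bar b-1},\tag{6.2}$$
where $W^{(0)}$ is the value on entry. Then (E2) holds. After $n$ cycles,
$$\frac{W^{(n)}}{b_1\cdots b_n}=W^{(0)}+\sum_{i=1}^n\frac{a_i}{b_1\cdots b_i}$$
is bounded away from zero. Since the tails of $\sum1/P_j$ decay geometrically, (E3) holds as well.

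*(a)* The run of Lemma 6.1(A) is eventually periodic up to scale, so it satisfies (E1). It satisfies (6.2) by properties 3 and 4. Apply Lemma 5.1(b).

*(b)* Here $\nu=1/(4\gamma_2)\in(1/4,\sqrt2-1)$. Take the run of Lemma 6.1(B) and let $H_0=\operatorname{diag}(1/\delta,B)$. We show that $H_0$ is $s$-unstable for small $\delta$.

Replace each free move by the two steps of Lemma 6.2. Choose $b$ from the current $(g,v)$ so that the planar move (6.1) selects the required line. In the cycle, and in the last $N$ moves of the initial segment, let $\omega'$ be a prescribed multiple of the second coordinate of the planar gradient $g'$. Use the same multiples in both places. In the earlier moves, prescribe $\omega'$ directly. The run starts with $v=-g$ and $\omega=-\zeta$.

For the first move of the cycle we prescribe $\omega'=0$. The special step then has a direction of the form $(0,v)$, so its $\sigma_k$ and $\beta_k^\nu$ are exactly the planar ones. We keep its planar step length. It leaves $\zeta$ unchanged and produces $\omega=-\zeta$.

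By (6.1), at $\delta=0$ this last value of $\omega$ is a nonzero constant divided by the value of $\omega$ at the start of the cycle. All other inputs $\omega$ are at our disposal. We can therefore meet the finitely many conditions $\omega\ne0$ and $\nu\omega^2\ne h$ of Lemma 6.2.

At $\delta=0$, the pair $(g,v)$ follows the planar run. So does $W$, because two steps send it to $1+\beta_1+bW=1+bW+O(\delta)$.

Normalize the state at the start of each cycle so that the second coordinate of $g$ is $1$. At $\delta=0$, the last three moves determine the normalized final state. Indeed, two consecutive slopes determine $(g,v)$ up to scale, $\omega$ is prescribed, and (6.1) determines $\zeta$ from the previous state. Call this final state $Y$. The initial segment ends at $Y$, and the cycle sends every state near $Y$ to $Y$.

Choose $\bar a,\bar b$ so that the planar run satisfies (6.2) with strict inequalities. Then choose a small compact neighbourhood $U$ of $Y$, and then a small $\delta>0$. By Lemma 6.2 and continuity:

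- the initial segment ends in the interior of $U$;
- the cycle maps $U$ into its interior;
- (6.2) holds strictly, uniformly on $U$;
- every $\sigma_k$ is interior to $J$, and every $\beta_k$ is nonzero.

All directions have descent constant $1-1/(4\nu)>0$.

Now fix $\delta$. The step lengths in a cycle are continuous functions of its initial state in $U$, and we use these functions as our rule. In the initial segment we use the fixed step lengths just constructed. By compactness, there is an $\varepsilon>0$ such that the listed properties persist, with uniform margins, when each $\beta_k$ is perturbed by at most $\varepsilon$. Compactness also gives (E1) with a uniform constant. By the opening observation, $H_0$ is $s$-unstable for $\beta^\nu$. Lemma 5.1(a) completes the proof. $\square$

**Remark 6.4.** Every example is a problem of the form (1.5) started at $x_0=0$. Take $\lambda$ to be half the smallest eigenvalue of $H$, take $A=(H-\lambda I)^{1/2}$, and choose $y$ so that $x^*=-e_0$. With $x^*$ as reference, the PSNR of some iterate is at least $20p\log_{10}\kappa$ decibels below that of the starting point, although $f$ decreases at every step.

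## 7. CONCLUSION

On strictly convex quadratics, the descent constant $1/2$ separates two behaviours of conjugate gradient methods. At or above it, the error never exceeds its initial value. Below it, strong Wolfe steps allow amplification with any exponent below the trivial limit $1/2$.

For MSCG, the convergence theorem of [1] can be strengthened on quadratics to bounds independent of the regularization parameter when $\gamma_1+\gamma_2\le1/2$ and $T\ge1$. For the value $\gamma_2=0.98$ used there, no error bound of this kind holds over all quadratics, however small $c_2$ is.

Three cases of MSCG are not settled here:

- the strip $1/2-\gamma_1<\gamma_2\le1/2$;
- the range $1/2<\gamma_2\le(1+\sqrt2)/4$ with small $c_2$;
- $\gamma_2>1/2$ with Hessians normalized to $\|H\|\le1$, which is a separate case because MSCG is not scale invariant.
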